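# Unless NP = RP, Shrinking the Uncertainty Set Is the Only Tractable Control of Conservatism under Milnor-Type Axioms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adjustable regret was proposed to control conservatism by changing the decision criterion while leaving the uncertainty set alone. This paper determines all tractable criteria that satisfy six of its axioms: complete ordering, scenario randomization, strong domination, continuity, linearity and special adjunction. Assume NP ≠ RP. Such a criterion can be optimized in randomized polynomial time on linear programs with interval objective coefficients if and only if it is the maximin criterion for the intervals shrunk about their midpoints by one fixed factor. Every other such criterion is hard even to a fixed additive accuracy with bounded rewards. The same classification holds for polyhedral objective uncertainty with a nominal scenario. The proof conceals actions in an equivalent formulation of a given problem, and it also gives exact approximation thresholds for interval linear programs under the same assumption. The threshold is $2$ for absolute regret, and $1+M/m$ for relative regret when the ex post optimum lies in $[m,M]$ with $0<m<M$. For adjustable regret with rewards measured from the maximin value, it is infinite for $0<\beta<1$, equal to $2$ for $1\le\beta\le2$, and equal to $\beta/(\beta-1)$ for $\beta\ge2$.

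Keywords: robust optimization, decision criteria, over-conservatism, tractability, minimax regret

## 1. Introduction.

There are two ways to make a robust solution less conservative than that of Soyster (1973). One keeps the maximin criterion and reduces the uncertainty set, as in Ben-Tal and Nemirovski (1999) and Bertsimas and Sim (2004). The other keeps the set and changes the criterion. Lan (2023) develops the second way into adjustable regret minimization (ARM), which compares the reward with $\beta$ times the ex post optimum. It contains maximin at $\beta=0$ and absolute regret at $\beta=1$, and it satisfies a list of axioms adapted from Milnor (1951). For computation, Lan reformulates linear ARM problems as two-stage robust programs, which have useful solution schemes but are NP-hard in general.

This leaves open whether the second way can be as efficient as the first. The axioms admit many criteria, including the Hurwicz criteria and all weighted averages of adjustable regrets. One of them might combine an adjustable level of conservatism with a polynomial-time algorithm.

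The existing complexity results treat particular criteria. Averbakh and Lebedev (2005) prove strong NP-hardness for absolute regret in linear programs (LPs) with interval objective coefficients. Baak et al. (2023) study ordered weighted averages, and Fiechtner and Blanchet (2025) study distributionally robust regret. Even for absolute regret in interval LPs there has been a wide gap. The midpoint argument of Kasperski and Zieliński (2006) gives a 2-approximation, while the strongest lower bound known to the author is about $1.0287$, under the Unique Games Conjecture (arXiv:2612.24935).

Axiomatic studies such as Milnor (1951), Arrow and Hurwicz (1972) and Stoye (2011) treat whole classes of criteria, but place no limit on computation. The closest precedent for combining the two approaches is Camara (2022), who imposes tractability as an axiom on choice under risk and derives narrow bracketing.

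This paper combines them for robust LPs with an uncertain objective. Its contributions, all under the assumption NP ≠ RP, are as follows.

1. A criterion satisfying the six axioms of Section 2 is tractable on interval LPs if and only if, for one fixed $\lambda\in[0,1]$, it ranks actions by
$$(1-\lambda)\cdot\text{nominal reward}+\lambda\cdot\text{worst-case reward}.$$
This is the compromise of Hodges and Lehmann (1952), and it equals the worst-case reward over the uncertainty set shrunk by the factor $\lambda$. The same holds for polyhedral sets with a nominal scenario. Within the axioms, therefore, every tractable change of criterion is a change of the uncertainty set.
2. A limit on algorithms is proved without any axioms. Suppose an action of a rational interval problem depends on every uncertain coordinate and is the unique ex post optimum in its own best and worst scenarios. Then no efficient algorithm can find, in every formulation of that problem, an action that does better in even one scenario.
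3. The approximation thresholds for interval LPs are determined for ARM at every $\beta>0$, with rewards measured from the maximin value, and for relative regret with the ex post optimum in a fixed positive range. In particular, the factor $2$ for absolute regret is optimal.

Section 2 gives the model and the axioms, and Section 3 derives their elementary consequences. Section 4 constructs the concealed formulations and proves the classification. Section 5 applies the construction to regret criteria, and Section 6 concludes.

## 2. Formulation.

A *problem* consists of a polytope $\mathcal U$ of scenarios, a nominal scenario $\hat\zeta\in\mathcal U$, and a polytope $X$ of actions. An action is identified with its reward, which is an affine function on $\mathcal U$. A number is identified with the constant action. Write
$$N(x)=x(\hat\zeta),\qquad W(x)=\min_{\mathcal U}x,\qquad B(x)=\max_{\mathcal U}x,\qquad r^*(\zeta)=\max_{x\in X}x(\zeta).$$
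Action $x$ *dominates* $y$ if $x\ge y$ on $\mathcal U$, and does so *strictly* if $x>y$ on $\mathcal U$.

An algorithm receives a problem as a rational LP with a bounded feasible region and an uncertain objective, and returns a feasible solution. Two settings are treated.

In the *interval setting*, $\mathcal U=[-1,1]^d$ for some $d\ge1$ and $\hat\zeta=0$. Each objective coefficient varies in its own interval, so a solution $u$ has reward $\sum_j(\bar c_j+\Delta_j\zeta_j)u_j$. Any polytope of actions on a cube that is described by linear constraints has this form. Its constant term, its coefficients and its auxiliary variables are given the intervals $[1,1]$, $[-1,1]$ and $[0,0]$, respectively.

In the *polyhedral setting*, $\mathcal U$ and $\hat\zeta$ are arbitrary. An input describes $\mathcal U$ by linear inequalities, and the objective coefficients are affine in $\zeta$.

A *criterion* assigns a relation $\succeq_X$ on $X$ to each problem of the setting. It is called *regular* if the following axioms hold within that setting.

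**Axiom 1 (complete ordering).** Each $\succeq_X$ is complete and transitive.

**Axiom 2 (scenario randomization).** If $\psi$ is an affine map of $\mathcal U'$ onto $\mathcal U$ that preserves the nominal scenario, then $x\succeq_Xy$ if and only if $x\circ\psi\succeq_{X\circ\psi}y\circ\psi$.

**Axiom 3 (strong domination).** If $x$ strictly dominates $y$, then $x\succ_Xy$.

**Axiom 4 (continuity).** On a fixed $(\mathcal U,\hat\zeta)$, let $x_i^k\to x_i$ for $i=1,\dots,n$. If $x_1^k\succeq x_2^k$ in $\operatorname{conv}\{x_1^k,\dots,x_n^k\}$ for every $k$, then $x_1\succeq x_2$ in $\operatorname{conv}\{x_1,\dots,x_n\}$.

**Axiom 5 (linearity).** The relation is preserved when every action $x$ is replaced by $ax+b$, for numbers $a>0$ and $b$.

**Axiom 6 (special adjunction).** If $X\subseteq Y$ have the same ex post optimum at every vertex of $\mathcal U$, then $\succeq_X$ and $\succeq_Y$ agree on $X$.

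These are the axioms of Milnor (1951) and Lan (2023), restated for the payoff table whose columns are the vertices of $\mathcal U$, with continuity in closed-graph form. In that table, the map in Axiom 2 only permutes columns and adds mixtures of them. Their convexity axiom is not needed.

ARM prefers smaller values of
$$\bar D(x;\beta)=\max_{\zeta\in\mathcal U}\{\beta r^*(\zeta)-x(\zeta)\},\qquad\beta\ge0.$$
It is regular. In particular, Axiom 6 holds because the maximand is convex. Another regular criterion prefers larger values of
$$S_\lambda(x)=(1-\lambda)N(x)+\lambda W(x)=\min\{x(\zeta):\zeta\in\hat\zeta+\lambda(\mathcal U-\hat\zeta)\},\qquad\lambda\in[0,1].\tag{1}$$

For a regular criterion, $\succeq_X$ is extended to all actions dominated by members of $X$, by adjoining the actions to be compared. By Axiom 6 the result does not depend on which other dominated actions are adjoined, so the axioms carry over to the extension. An action $x\in X$ is *$\varepsilon$-optimal* if $x\succeq_Xy-\varepsilon$ for every $y\in X$. For ARM this is the usual additive accuracy.

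**Definition 1.** A regular criterion is *tractable* if, for every fixed $\varepsilon>0$ and $K<\infty$, some randomized polynomial-time algorithm returns an $\varepsilon$-optimal solution with probability at least $2/3$ on every input whose rewards lie in $[-K,K]$.

The running time may depend arbitrarily on $\varepsilon$ and $K$, so this asks much less than exact optimization.

## 3. Properties.

**Definition 2.** A *formulation* of a problem $X$ on $\mathcal U$ is a problem $\hat X$ on some $\mathcal U'$, together with a map $\psi$ as in Axiom 2, such that $X\circ\psi\subseteq\hat X$ and every action of $\hat X$ is dominated by one in $X\circ\psi$.

A formulation adds only redundant scenarios and dominated actions. An algorithm is given $\hat X$ but is not told $\psi$.

**Lemma 1.** *For a regular criterion, $x\ge y$ implies $x\succeq_Xy$. If $(\hat X,\psi)$ is a formulation of $X$, $\hat x$ is $\varepsilon$-optimal in $\hat X$, and $\hat x\le x\circ\psi$ with $x\in X$, then $x$ is $\varepsilon$-optimal in $X$.*

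Proof: If $x\ge y$, then $x\succ_Xy-\delta$ for all $\delta>0$, and continuity gives the first claim. For the second, every $y\in X$ satisfies $x\circ\psi\succeq\hat x\succeq y\circ\psi-\varepsilon$ in $\hat X$. Axioms 6 and 2 give $x\succeq_Xy-\varepsilon$. ∎

For a number $H$, let $\succeq_H$ be the extended relation of the problem whose only action is the constant $H$. It ranks all actions with $B(x)\le H$.

**Lemma 2.** *For a regular criterion, every $x$ with $B(x)\le H$ is indifferent under $\succeq_H$ to a unique constant $C_H(x)\in[W(x),B(x)]$. The function $C_H$ represents $\succeq_H$, is continuous and monotone under domination, and depends only on $(W(x),N(x),B(x))$. When $N(x)=(W(x)+B(x))/2$,*
$$C_H(x)=H-\phi\big(H-B(x),\,H-W(x)\big),\tag{2}$$
*where $\phi$ does not depend on $H$, is positively homogeneous and nondecreasing on $\{(a,w):0\le a\le w\}$, and satisfies $\phi(1,1)=1$.*

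Proof: The constants in $[W(x),B(x)]$ that are weakly preferred to $x$, and those to which $x$ is weakly preferred, form two nonempty closed sets covering the interval. These sets meet, and by Axiom 3 they meet in one point. Transitivity gives the representation, Axiom 4 gives continuity, and Lemma 1 gives monotonicity.

For nonconstant $x$, apply Axiom 2 to the map $\zeta\mapsto x(\zeta)$, rescaled to have range $[-1,1]$. The resulting one-dimensional problem depends only on $W(x)$, $N(x)$ and $B(x)$. Finally, Axiom 5 gives (2) and homogeneity, and domination between actions on $[-1,1]$ shows that $\phi$ is nondecreasing. ∎

This reduction to extreme rewards follows Milnor (1951) and Arrow and Hurwicz (1972). Here it applies only to a constant ex post optimum. The axioms still allow the ranking to depend on $H$, and more generally on $r^*$, as it does for ARM.

## 4. Tractability.

A *formula* means a conjunction of clauses with at most three literals each. The only complexity result used is the theorem of Valiant and Vazirani (1986):

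> If a randomized polynomial-time algorithm accepts every uniquely satisfiable formula with probability at least $1/2$ and never accepts an unsatisfiable one, then NP = RP.

### 4.1. Concealed Labels.

Fix an integer $J\ge2$. For a finite set $\Omega$, consider families $p=(p_i)_{i\in\Omega}$ of probability distributions on $\mathbb Z_J$, with the norm
$$\|p\|=|\Omega|^{-1}\sum_{i,j}|p_i(j)|.$$
Let $\bar p$ be the family of uniform distributions. A labeling $\ell:\Omega\to\mathbb Z_J$ is *balanced* if it uses all labels equally often. Let $p^\ell$ be its family of point masses.

**Lemma 3.** *Fix $J\ge2$ and a rational $\kappa>0$. Given a formula $\Phi$ with $n$ variables, one can construct in polynomial time a set $\Omega$, depending only on $n$, and a bounded linear system that projects onto a nonempty polytope $P$ of such families, with the following properties.*

*(i) If $\Phi$ is unsatisfiable, then $\|p-\bar p\|\le\kappa$ for all $p\in P$.*

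*(ii) If $\Phi$ is uniquely satisfiable, there is a balanced labeling $\ell$ such that $p^\ell\in P$ and every $p\in P$ satisfies*
$$\|p-tp^\ell-(1-t)\bar p\|\le\kappa(1-t)\quad\text{for some }t\in[0,1].\tag{3}$$

Proof: *Step 1: a relaxation in which errors spread.* Let $h\ge2$ be least with $h^h\ge n$, and let $\mathbb F$ be a field of prime order $q\in[2h^2,4h^2]$. Then $q^h\le h^{4h}$ is polynomial in $n$. Identify the variables with the points of the grid $\{0,\dots,h-1\}^h\subseteq\mathbb F^h$, padding $\Phi$ with variables forced to zero. Every assignment $\sigma$ extends uniquely to a function $f_\sigma:\mathbb F^h\to\mathbb F$ of degree less than $h$ on each axis-parallel line.

Define a polytope $\mathcal L$ as follows. A member $\mu$ has a distribution $\mu_s$ on $\mathbb F$ for each point $s\in\mathbb F^h$, and a distribution on univariate polynomials of degree less than $h$ for each axis-parallel line. It satisfies three conditions:

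- Evaluating the polynomial of a line at a point $s$ of that line gives the distribution $\mu_s$.
- At grid points, $\mu_s$ is supported on $\{0,1\}$.
- In each clause, the probabilities of the literals sum to at least one.

This description has polynomial size, and every satisfying assignment gives a member consisting of point masses.

For $\mu,\mu'\in\mathcal L$, let $e(s)$ be the probability that independent samples from $\mu_s$ and $\mu'_s$ differ. Define $e(l)$ likewise for a line $l$. Distinct polynomials agree at fewer than $h$ points of a line, so for $s\in l$,
$$e(s)\le e(l)\le\Big(1-\frac1{2h}\Big)^{-1}\mathbb E_{s'\in l}\,e(s').\tag{4}$$
Applying this in each of the $h$ directions gives
$$e(s)\le2\,\mathbb E_{s'\in\mathbb F^h}\,e(s')\quad\text{for every }s.\tag{5}$$

Suppose $\mathbb E_s\|\mu_s\|_2^2>7/8$, and take $\mu'=\mu$. Then (5) and (4) give $e(s)<1/4$ at every point and $e(l)<1/3$ on every line. Each point thus has a value of probability above $3/4$, and each line has a polynomial of probability above $2/3$. That polynomial must take those values along its line. The values on the grid form an assignment $\sigma$, and so the values everywhere are those of $f_\sigma$. Moreover, $\sigma$ satisfies $\Phi$, because the literals of a violated clause would have total probability below $3/4$.

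Consequently,
$$\mathbb E_s\|\mu_s\|_2^2\le7/8\tag{6}$$
holds for all $\mu\in\mathcal L$ if $\Phi$ is unsatisfiable. If $\Phi$ has a unique satisfying assignment, with extension $f$, then (6) holds whenever $\mu_s(f(s))=0$ at some point $s$. For such $\mu$, applying (5) with $\mu'$ concentrated on $f$ also gives
$$\mathbb E_s\,\mu_s(f(s))\le1/2.\tag{7}$$

*Step 2: conditioning.* Choose a constant $k$ such that $\gamma=(7/8)^k$ satisfies $2J\gamma\le\kappa^2$. Consider systems $\pi$ of distributions $\pi_A$ on $\mathbb F^A$, one for each set $A$ of at most $3k$ points, that are consistent under taking marginals. Whenever $|A|<3k$ and $\pi_A(a)>0$, require that the one-point distributions conditional on $a$ be those of some member of $\mathcal L$. After multiplication by $\pi_A(a)$, these requirements form a bounded linear system of polynomial size. Every satisfying assignment gives a solution. If there is no solution, take $P=\{\bar p\}$ on the set $\Omega$ defined in Step 3.

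For a tuple $u$ of points, let $\pi_u$ be the distribution of its tuple of values. Call a partial assignment $a$ *wrong* if it differs from $f$ somewhere. If $\Phi$ is unsatisfiable, call every $a$ wrong. For a wrong $a$ of positive probability on at most $2k$ points, and a uniformly random $k$-tuple $w$ of points,
$$\mathbb E_w\|\pi_w(\cdot\mid a)\|_2^2\le\gamma,\qquad\mathbb E_w\,\pi_w(f(w)\mid a)\le\gamma,\tag{8}$$
where the second inequality concerns the satisfiable case only. To see this, reveal the points of $w$ one at a time. Every further conditioning retains the wrong value. Each step therefore multiplies the first expectation by at most $7/8$, by (6), and the second by at most $1/2$, by (7).

Now let $u=(u^1,u^2)$ be a uniformly random pair of $k$-tuples. If $\Phi$ is unsatisfiable, put $t=0$ and $\nu_u=\pi_u$. Conditioning on the values at $u^1$ gives $\mathbb E\|\nu_u\|_2^2\le\gamma$.

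If $\Phi$ is uniquely satisfiable, let $\eta(u)=1-\pi_u(f(u))$ for tuples of either length, and let $\eta^*$ be the maximum of $\eta$ over $2k$-tuples. Condition on the wrong values of a maximizing tuple. The second inequality in (8) then gives
$$\mathbb E_w\eta(w)\ge(1-\gamma)\eta^*.$$
Put $t=1-\eta^*$ and $\nu_u=\pi_u-t\delta_{f(u)}$. This is a nonnegative measure of mass $\eta^*$. Split it according to whether the values at $u^1$ are right or wrong.

The first part has mass $\eta^*-\eta(u^1)$, which is at most $\eta^*$ and has mean at most $\gamma\eta^*$. Its expected squared Euclidean norm is therefore at most $\gamma(\eta^*)^2$. By the first inequality in (8), the expected squared norm of the second part is at most
$$\gamma\,\mathbb E\sum_{a\text{ wrong}}\pi_{u^1}(a)^2\le\gamma(\eta^*)^2.$$
The two parts have disjoint supports. Thus, in both the satisfiable and the unsatisfiable case, $\nu_u$ has mass $1-t$ and
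$$\mathbb E_u\|\nu_u\|_2^2\le2\gamma(1-t)^2.\tag{9}$$

*Step 3: hashing.* Write $a\in\mathbb F^{2k}$ as a string of bits $a_1,a_2,\dots$, and consider all maps
$$g(a)=g_0+\sum_bg_ba_b\pmod J$$
with coefficients in $\mathbb Z_J$. There are polynomially many. The values of a random such map are uniform and pairwise independent, since two distinct bit strings differ by $\pm1$ in some position.

Let $\Omega$ consist of the pairs $(u,g)$, and let $p_{(u,g)}$ be the image of $\pi_u$ under $g$. This linear map defines $P$. In the uniquely satisfiable case, $\ell(u,g)=g(f(u))$ is balanced and $p^\ell\in P$.

By pairwise independence, the image of $\nu_u$ has expected squared Euclidean distance at most $\|\nu_u\|_2^2$ from the uniform measure of the same mass. By (9) and the Cauchy–Schwarz inequality, the mean $\ell_1$ distance is at most $\sqrt{2J\gamma}\,(1-t)\le\kappa(1-t)$. This proves (i) and (ii). ∎

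The ingredients are the low-degree extension of Babai et al. (1991), the lifting of Sherali and Adams (1990), and the hashing of Carter and Wegman (1979). Constant-factor hardness of norm maximization over polytopes is known (Brieden 2002). The additional feature needed here is the factor $1-t$ in (3), which makes the formulations below exact.

### 4.2. Concealed Actions.

Let $\mathcal U_0$ be a rational polytope with a rational nominal scenario $\hat\tau$, and let $\omega:\mathcal U_0\to[0,1]$ be rational and affine. For a finite set $I$, define
$$\mathcal U[I]=\{(\tau,\xi)\in\mathcal U_0\times\mathbb R^I:|\xi_i|\le\omega(\tau)\text{ for all }i\},$$
with nominal scenario $(\hat\tau,0)$. In the interval setting, $\mathcal U_0$ is always a cube or a point and $\omega=1$, so $\mathcal U[I]$ is a cube.

An action on $\mathcal U[\mathbb Z_J]$ has the form $z=z^\circ(\tau)+\sum_jz_j\xi_j$. Let $\Pi z$ be obtained by replacing each $z_j$ by the mean of these coefficients, and call $z$ *level* if $\Pi z=z$. Given a family $p$, define an action on $\mathcal U[\Omega]$ by
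$$z[p]=z^\circ(\tau)+\frac J{|\Omega|}\sum_{i\in\Omega}\sum_jp_i(j)z_j\xi_i.$$
For a balanced labeling $\ell$, let $\psi_\ell$ keep $\tau$ and average the coordinates carrying each label. It maps $\mathcal U[\Omega]$ onto $\mathcal U[\mathbb Z_J]$. Direct substitution gives
$$z[p^\ell]=z\circ\psi_\ell,\qquad z[\bar p]=(\Pi z)\circ\psi_\ell,\qquad|z[p]-z[p']|\le J\max_j|z_j|\,\|p-p'\|.\tag{10}$$
In particular, for level $x$ the action $x\circ\psi_\ell=x[\bar p]$ can be written down without knowing $\ell$.

**Lemma 4.** *Let $X_0$ be a rational polytope of level actions. Let $Z$ be a finite set of rational actions such that each $\Pi z$, $z\in Z$, is strictly dominated by a member of $X_0$. Take $P$ from Lemma 3 with a sufficiently small fixed $\kappa$, and put*
$$\hat X_\Phi=\operatorname{conv}\big(\{x[\bar p]:x\in X_0\}\cup\{z[p]:z\in Z,\ p\in P\}\big).$$
*An LP for this problem can be constructed in polynomial time, and its rewards are bounded independently of $\Phi$. Moreover:*

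*(i) From any feasible solution, with action $\hat x$, one obtains in polynomial time either a certificate that $\Phi$ is satisfiable or an $x\in X_0$ with $\hat x\le x[\bar p]$.*

*(ii) If $\Phi$ is uniquely satisfiable, $(\hat X_\Phi,\psi_\ell)$ is a formulation of $\operatorname{conv}(X_0\cup Z)$.*

Proof: Choose $\delta>0$ and rational $x_z\in X_0$ with $\Pi z+\delta\le x_z$ for all $z\in Z$. Choose $\kappa$ with $J\kappa\max_{z,j}|z_j|\le\delta$. Boundedness follows from (10).

Describe the hull by scaling the constraints of each piece by its weight, as in Balas (1998). A feasible solution then displays a convex combination
$$\hat x=\theta_0x[\bar p]+\sum_z\theta_zz[p^z].$$
If some $p^z$ of positive weight has $\|p^z-\bar p\|>\kappa$, it certifies satisfiability by Lemma 3(i). Otherwise (10) gives $z[p^z]\le x_z[\bar p]$ for each term, and $\theta_0x+\sum_z\theta_zx_z$ is the action required in (i).

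For (ii), the first two identities in (10) give the required inclusion. For $p\in P$, relations (3) and (10) give
$$z[p]\le\big(tz+(1-t)(\Pi z+\delta)\big)\circ\psi_\ell\le\big(tz+(1-t)x_z\big)\circ\psi_\ell,$$
which is the required domination. ∎

**Theorem 1.** *Let $X=\operatorname{conv}(\{x\}\cup Z)$ be an interval problem with finitely many rational generators. Suppose that every coordinate of $\zeta$ has a nonzero coefficient in $x$, and let $s$ be the vector of their signs. Suppose also that*
$$z(s)<x(s)\quad\text{and}\quad z(-s)<x(-s)\qquad\text{for all }z\in Z.$$
*Unless NP = RP, no randomized polynomial-time algorithm returns with probability at least $2/3$, for every interval formulation $(\hat X,\psi)$ of $X$, an action that is not dominated by $x\circ\psi$.*

Proof: Change signs so that $s=\mathbf 1$. Replace each coordinate by the average of several new ones, their number being proportional to its coefficient in $x$. Then $x$ is level on a cube of some dimension $J\ge2$, with $\mathcal U_0$ a point.

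Both $x$ and $\Pi z$ are affine functions of the mean coordinate, and $\Pi z$ agrees with $z$ at $\pm\mathbf 1$. Hence $x$ strictly dominates $\Pi z$, and Lemma 4 applies with $X_0=\{x\}$.

Run the supposed algorithm on $\hat X_\Phi$, and accept if Lemma 4(i) produces a certificate. An unsatisfiable formula is never accepted. By Lemma 4(ii), a uniquely satisfiable formula is accepted with probability at least $2/3$. Thus NP = RP. ∎

### 4.3. Dependence on the Ex Post Optimum.

The next lemma shows that a tractable criterion cannot force different choices under different ex post optima. If it did, a solver's choice would reveal the bits of a satisfying assignment.

**Lemma 5.** *Assume NP ≠ RP and let the criterion be regular and tractable. If $X,Y,Y'$ are problems on the same $(\mathcal U,\hat\zeta)$ and $X\subseteq Y\cap Y'$, then some action is best in $X$ under both $\succeq_Y$ and $\succeq_{Y'}$.*

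Proof: It suffices to treat rational data. In the polyhedral setting, first use Axiom 2 to pull the problems back to a standard simplex, with one vertex for each vertex of $\mathcal U$ and one for $\hat\zeta$. In either setting, list the generators of $X$ among those of $Y$ and $Y'$, and approximate all generators by rational ones. By Axiom 4, a limit of common best actions is a common best action.

Suppose that there is no common best action. Define
$$O_\varepsilon=\{x\in X:x\succeq_Yy-\varepsilon\text{ for all }y\in X\},$$
and define $O'_\varepsilon$ likewise for $Y'$. As $\varepsilon\downarrow0$, these compact sets decrease to the two sets of best actions. They are therefore disjoint for some $\varepsilon>0$. Fix a finite union of rational boxes that contains $O_\varepsilon$ and misses $O'_\varepsilon$. It provides a polynomial-time test that tells the two sets apart.

Add a coordinate $\eta\in[-1,1]$ with nominal value zero. For a large rational $L$, put
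$$Z=\{y-L(1+\eta),\ y-L(1-\eta):y\text{ a vertex of }Y\},\qquad\tilde Y=\operatorname{conv}(X\cup Z).$$
At each vertex of $\mathcal U\times[-1,1]$, the problems $Y$, $\tilde Y$ and $\operatorname{conv}(Y\cup\tilde Y)$ have the same ex post optimum. By Axioms 2 and 6, they rank the actions dominated by members of $X$ in the same way. Thus any $x\in X$ that is $\varepsilon$-optimal in $\tilde Y$ belongs to $O_\varepsilon$. Construct $Z'$ and $\tilde Y'$ from $Y'$ in the same manner.

Now substitute $\eta=(\xi_0-\xi_1)/2$, as Axiom 2 permits. With $J=2$, $\mathcal U_0=\mathcal U$ and $\omega=1$, the actions of $X$ are level. The map $\Pi$ sends each member of $Z\cup Z'$ to an action $y-L$, which is strictly dominated by a member of $X$ when $L$ is large. So Lemma 4 applies to both $Z$ and $Z'$, with $X_0=X$ and a common $\kappa$.

Given $\Phi$ and one of its variables $\sigma_k$, apply Lemma 4 to $Z$ with the formula $\Phi\wedge\sigma_k$, and to $Z'$ with $\Phi\wedge\neg\sigma_k$. The two resulting problems have the same scenario set. Let $\hat X_k$ be their convex hull.

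Suppose $\Phi$ is uniquely satisfiable. Then one of the two formulas is uniquely satisfiable and the other is unsatisfiable. By Lemma 4(i), the unsatisfiable one contributes only actions dominated by those coming from $X$. Hence $\hat X_k$ is a formulation of $\tilde Y$ if $\sigma_k$ is true in the satisfying assignment, and of $\tilde Y'$ otherwise.

Run the $\varepsilon$-optimal algorithm on $\hat X_k$, and apply Lemma 4(i) to the two components of its solution. This gives a certificate of satisfiability or a dominating action $x\in X$. If the run succeeds and gives no certificate, Lemma 1 places $x$ in $O_\varepsilon$ or $O'_\varepsilon$ according to the value of $\sigma_k$. The test then reads off that value.

Repeat $O(\log n)$ times for each variable and take majorities. Accept if a certificate appears or if the resulting assignment satisfies $\Phi$. This accepts uniquely satisfiable formulas with probability at least $1/2$ and never accepts unsatisfiable ones, contradicting NP ≠ RP. ∎

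**Lemma 6.** *Assume NP ≠ RP and let the criterion be regular and tractable. Then every action $y$ on $\mathcal U[\mathbb Z_J]$ with $B(y)<H$ satisfies $C_H(\Pi y)\ge C_H(y)$.*

Proof: The action $\Pi y$ is $y$ evaluated after averaging the coordinates of $\xi$, so $B(\Pi y)<H$. Suppose the inequality fails. By continuity, $y$ may be taken rational, and there is a rational $\delta>0$ such that $x=\Pi y+\delta$ satisfies $B(x)<H$ and $y-2\delta\succ_Hx$.

Apply Lemma 5 to
$$X=[x,y-2\delta],\qquad Y=\operatorname{conv}(X\cup\{y\}),\qquad Y'=\operatorname{conv}(X\cup\{H\}).$$
The common best action is $z=(1-t)x+t(y-2\delta)$ with $t>0$, and $z\succeq_Yx$. The problems $Y$ and $[x,y]$ have the same extended relation. Since $z+2t\delta\in[x,y]$ and $z+t\delta\succ_Yx$, the action $x$ is not $t\delta$-optimal in $[x,y]$.

Apply Lemma 4 with $X_0=\{x\}$ and $Z=\{y\}$. For a uniquely satisfiable formula, Lemma 1 shows that a $t\delta$-optimal solution is not dominated by $x[\bar p]$. It must therefore yield a certificate of satisfiability. This gives NP = RP, a contradiction. ∎

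### 4.4. The Tractable Criteria.

**Theorem 2.** *Assume NP ≠ RP. In either the interval setting or the polyhedral setting, a regular criterion is tractable if and only if there is a single $\lambda\in[0,1]$ such that, in every problem,*
$$x\succeq_Xy\iff S_\lambda(x)\ge S_\lambda(y).$$
*In that case an exactly optimal solution is found by solving one LP of polynomial size.*

Proof: Dualizing the minimum in (1) gives the LP, which proves sufficiency. Necessity is proved in four steps.

*Step 1: the function $\phi$ in (2) is linear.* Write $\phi(a,w)=wg(a/w)$ for $0<a\le w$. By Lemma 2, $g$ is positive and nondecreasing, $g(t)/t$ is nonincreasing, and $g(1)=1$. Hence $g$ is locally Lipschitz on $(0,1]$. At a point $t$ where $g$ is differentiable, the gradient of $\phi$ on the ray $a/w=t$ is
$$G(t)=\big(g'(t),\ g(t)-tg'(t)\big),$$
which is nonnegative and nonzero.

Let $0<t<t'<1$ be two such points. Choose an increasing action $x$ on $[-1,1]$, with nominal scenario zero, such that $H-B(x)=t$ and $H-W(x)=1$. Choose $H'>H$ such that
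$$\frac{H'-B(x)}{H'-W(x)}=t'.$$
If $G(t)$ and $G(t')$ are not proportional, there is a direction at $x$ in which $C_H$ has a positive derivative and $C_{H'}$ has a negative one. Let $X$ be a short segment in this direction, centered at $x$. All maximizers of $C_H$ on $X$ lie strictly on one side of $x$, and all maximizers of $C_{H'}$ lie strictly on the other. This contradicts Lemma 5 for $\operatorname{conv}(X\cup\{H\})$ and $\operatorname{conv}(X\cup\{H'\})$.

Thus $G(t)$ is proportional almost everywhere to one vector $(\alpha,1-\alpha)$ with $\alpha\in[0,1]$. Equivalently,
$$(1-\alpha+\alpha t)g'(t)=\alpha g(t).$$
Local absolute continuity and $g(1)=1$ give $g(t)=1-\alpha+\alpha t$. Put $\lambda=1-2\alpha$. Whenever $B(x)<H$ and $N(x)=(W(x)+B(x))/2$, equation (2) becomes
$$C_H(x)=\alpha B(x)+(1-\alpha)W(x)=(1-\lambda)N(x)+\lambda W(x).\tag{11}$$

*Step 2: $\lambda$ lies in $[0,1]$.* Clearly $\lambda\le1$. On the square, take $y=(\xi_0-\xi_1)/2$ and $H>1$. Then $\Pi y=0$, so Lemma 6 and (11) give $0\ge-\lambda$.

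*Step 3: asymmetric actions.* In the interval setting every action has $N=(W+B)/2$, so this step is needed only in the polyhedral setting. Regard $C_H$ as a function of the numbers $W\le N\le B<H$.

Let $\mathcal U_0$ be a triangle with barycentric coordinates $\tau_1,\tau_2,\tau_3$. Take its first vertex as nominal, and let $\omega=\tau_3$. On $\mathcal U[\mathbb Z_2]$, the action
$$y=N\tau_1+W\tau_2+\frac{W+B}2\tau_3+\frac{B-W}4(\xi_0-\xi_1)$$
has worst, nominal and best rewards $W,N,B$. The map $\Pi$ deletes its last term, so Lemma 6 gives
$$C_H(W,N,B)\le C_H\Big(W,N,\max\Big\{N,\frac{W+B}2\Big\}\Big).$$
Iteration and continuity yield $C_H(W,N,B)\le C_H(W,N,N)$. The reverse inequality follows from domination between actions on the triangle. Hence $C_H$ does not depend on $B\in[N,H)$, and by (11) it equals $(1-\lambda)N+\lambda W$ whenever also $2N-W<H$.

In both settings, then, $C_H=S_\lambda$ on any given polytope of actions once $H$ is sufficiently large.

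*Step 4: arbitrary problems.* Let $x,y$ be actions dominated by members of a problem $Y$, with $S_\lambda(x)>S_\lambda(y)$. For $t\in[0,1]$, put
$$c_t=S_\lambda\big((1-t)y+tx\big)-(1-t)S_\lambda(y)-tS_\lambda(x),\qquad z_t=(1-t)y+tx-c_t.$$
Since $S_\lambda$ is concave and piecewise linear, $c_t$ is nonnegative and piecewise linear. Thus $z_t$ is a polygonal path from $y$ to $x$, consisting of actions dominated by members of $Y$. Along it,
$$S_\lambda(z_t)=(1-t)S_\lambda(y)+tS_\lambda(x)$$
is strictly increasing. Adjoin the path to $Y$, which does not change the ranking.

On each straight piece of the path, the later endpoint is the unique best action under $\succeq_H$ for large $H$. By Lemma 5 it is also best on that piece under $\succeq_Y$. Transitivity gives $x\succeq_Yy$.

Applying this to $x-\delta$ for small $\delta>0$ gives $x\succ_Yy$. If instead $S_\lambda(x)=S_\lambda(y)$, then $x\succ_Yy-\delta$ and $y\succ_Yx-\delta$ for all $\delta>0$, and continuity gives indifference. ∎

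The axioms allow the ranking of two actions to depend on the other available actions, as regret does. Theorem 2 shows that tractability removes this dependence entirely. It also forces the convexity that was left out of the axioms.

The uncertainty budget of Bertsimas and Sim (2004) lies outside the classification. Its ranking can change when one uncertain coordinate is split into two, so it violates Axiom 2 when viewed as a criterion on interval problems.

## 5. Adjustable Regret.

Theorem 1 also determines how well regret criteria can be approximated. This section concerns the interval setting and uses none of the axioms.

### 5.1. Problem Formulation.

The value $\bar D(x;\beta)$ can be negative, and for $\beta\ne1$ it changes when a constant is added to all rewards. An approximation ratio therefore needs an origin for rewards. Take the maximin value
$$v=\max_{x\in X}W(x)=\min_{\zeta\in\mathcal U}r^*(\zeta),$$
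where the equality is the minimax theorem, and define
$$E(x;\beta)=\max_\zeta\{\beta(r^*(\zeta)-v)-(x(\zeta)-v)\}=\bar D(x;\beta)+(1-\beta)v.$$
This has the same minimizers as ARM. It is nonnegative, as is seen at a minimizer of $r^*$, and at $\beta=1$ it is the absolute regret. When $r^*>0$, the relative regret is
$$R(x)=\max_\zeta\frac{r^*(\zeta)-x(\zeta)}{r^*(\zeta)},$$
which is one minus the competitive ratio of $x$.

A *$\rho$-approximation* is a randomized polynomial-time algorithm that returns, with probability at least $2/3$, a solution whose value is at most $\rho$ times the minimum.

**Lemma 7.** *Let $x,z$ be rational actions on $[-1,1]^2$ that agree at $(1,1)$ and $(-1,-1)$, and suppose $x$ is nondecreasing in both coordinates. If the value of $x$ exceeds $\rho$ times the minimum in the problem $[x,z]$, then a $\rho$-approximation implies NP = RP. This holds for $E(\cdot\,;\beta)$. It also holds for $R$ restricted to inputs with $m\le r^*\le M$, provided that $0<m\le r^*<M$ in $[x,z]$.*

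Proof: Replace $x$ by $x+\delta(3+\zeta_1+\zeta_2)$ for a small rational $\delta>0$. The hypotheses of Theorem 1 now hold. By continuity the strict inequality between the values persists, as do the bounds on $r^*$.

Any formulation has ex post optimum $r^*\circ\psi$, and hence the same $v$ and the same minimum value. An action dominated by $x\circ\psi$ has value at least that of $x$. A $\rho$-approximation would therefore return an action excluded by Theorem 1. ∎

### 5.2. Approximation Thresholds.

**Theorem 3.** *Assume NP ≠ RP and fix $\beta>0$. The best approximation ratio for minimizing $E(\cdot\,;\beta)$ in interval LPs is*
$$\rho(\beta)=\begin{cases}\infty,&0<\beta<1,\\2,&1\le\beta\le2,\\\beta/(\beta-1),&\beta\ge2.\end{cases}$$
*It is attained by a nominal optimum for $1\le\beta\le2$, and by a maximin action for $\beta\ge2$.*

Proof: Let $x$ maximize $N$, and let $y\in X$. Since
$$(y-x)(\zeta)+(y-x)(-\zeta)=2(N(y)-N(x))\le0,$$
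the midpoint argument gives
$$(y-x)(\zeta)\le(x-y)(-\zeta)\le(r^*-y)(-\zeta).\tag{12}$$
For $\beta\ge1$, the last term is at most $E(y;\beta)$, because $r^*\ge v$. Thus $E(x;\beta)\le2E(y;\beta)$.

Next put $\Delta=\max r^*-v$. A maximin action has value at most $\beta\Delta$, and every action has value at least $(\beta-1)\Delta$. This gives the ratio $\beta/(\beta-1)$ for $\beta>1$.

For the lower bound with $\beta\ge1$, take $x=0$ and $z=(\zeta_1-\zeta_2)/2$. Then $v=0$, $r^*=\max\{z,0\}$, and
$$E(tz;\beta)=\max\{\beta-t,t\},\qquad0\le t\le1.$$
The value of $x$ is $\beta$, and the minimum is $\max\{\beta/2,\beta-1\}$. Their ratio is $\rho(\beta)$, so Lemma 7 excludes every smaller ratio.

For $0<\beta<1$, choose a rational $\theta\in[\beta,1)$ and take
$$x=1+\zeta_1,\qquad z=\theta(1+\zeta_1)+(1-\theta)(1+\zeta_2).$$
Here $v=0$ and $z\ge\beta r^*$, so $E(z;\beta)=0$. The scenario $(-1,1)$ gives $E(x;\beta)\ge2\beta(1-\theta)>0$. Lemma 7 excludes every finite ratio. ∎

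**Theorem 4.** *Assume NP ≠ RP and fix $0<m<M$. For interval LPs with $m\le r^*\le M$, the best approximation ratio for relative regret is $1+M/m$. It is attained by a nominal optimum.*

Proof: For a nominal optimum $x$ and any $y\in X$, inequality (12) gives
$$(r^*-x)(\zeta)\le R(y)\big(r^*(\zeta)+r^*(-\zeta)\big)\le(1+M/m)R(y)r^*(\zeta).$$

For the lower bound, choose rationals $m\le a<b<M$ and $\theta\in(0,1)$. Let $c_j$ increase affinely from $a$ to $b$ as $\zeta_j$ goes from $-1$ to $1$, and take
$$x=c_1,\qquad z=(1-\theta)c_1+\theta c_2.$$
The scenario $(c_1,c_2)=(a,b)$ gives
$$R(x)\ge\frac{\theta(b-a)}{a+\theta(b-a)}.$$
The action $(1-t)x+tz$ has relative regret at most $t\theta(b-a)/b$ where $c_1\ge c_2$, and at most $(1-t)\theta(b-a)/a$ elsewhere. At $t=b/(a+b)$, both bounds equal $\theta(b-a)/(a+b)$.

The ratio of $R(x)$ to the minimum is therefore at least
$$\frac{a+b}{a+\theta(b-a)}.$$
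This tends to $1+M/m$ as $a\to m$, $b\to M$ and $\theta\to0$. Lemma 7 completes the proof. ∎

The algorithms attaining the finite thresholds are the cases $\lambda=0$ and $\lambda=1$ of (1). Thus, even when regret is the objective, no efficient method has a better worst-case ratio than maximin over a suitably scaled set.

## 6. Conclusion.

Under the six axioms and NP ≠ RP, the tractable criteria for LPs with interval or polyhedral objective uncertainty form a single one-parameter family. Its parameter shrinks the uncertainty set toward the nominal scenario. Every other regular criterion is hard to a fixed additive accuracy, and for the regret criteria on interval LPs the best approximation ratios have been determined exactly.

These are worst-case results over general LPs. They are consistent with closed forms for special problems, such as Lan's solution of one-way trading, and with good practical performance of decision rules that depend on the formulation.

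Two questions remain. The reductions are randomized, and it is not shown that P ≠ NP suffices. The classification is also not proved for criteria defined only on ellipsoids, since Lemma 5 uses the product of an uncertainty set with an interval.

## References

Arrow, K. J. and Hurwicz, L. (1972). An optimality criterion for decision-making under ignorance. In *Uncertainty and Expectations in Economics*. Blackwell.

arXiv:2612.24935 (2026). Inapproximability of minmax regret optimization problems with interval costs. Preprint.

Averbakh, I. and Lebedev, V. (2005). On the complexity of minmax regret linear programming. *European Journal of Operational Research*, 160(1):227–231.

Baak, W., Goerigk, M., Kasperski, A., and Zieliński, P. (2023). Robust min-max (regret) optimization using ordered weighted averaging. arXiv:2308.08522.

Babai, L., Fortnow, L., Levin, L. A., and Szegedy, M. (1991). Checking computations in polylogarithmic time. In *Proceedings of the 23rd ACM Symposium on Theory of Computing*.

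Balas, E. (1998). Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89:3–44.

Ben-Tal, A. and Nemirovski, A. (1999). Robust solutions of uncertain linear programs. *Operations Research Letters*, 25(1):1–13.

Bertsimas, D. and Sim, M. (2004). The price of robustness. *Operations Research*, 52(1):35–53.

Brieden, A. (2002). Geometric optimization problems likely not contained in APX. *Discrete and Computational Geometry*, 28:201–209.

Camara, M. K. (2022). Computationally tractable choice. In *Proceedings of the 23rd ACM Conference on Economics and Computation*.

Carter, J. L. and Wegman, M. N. (1979). Universal classes of hash functions. *Journal of Computer and System Sciences*, 18(2):143–154.

Fiechtner, L.-B. and Blanchet, J. (2025). Wasserstein distributionally robust regret optimization. arXiv:2504.10796.

Hodges, J. L. and Lehmann, E. L. (1952). The use of previous experience in reaching statistical decisions. *Annals of Mathematical Statistics*, 23(3):396–407.

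Kasperski, A. and Zieliński, P. (2006). An approximation algorithm for interval data minmax regret combinatorial optimization problems. *Information Processing Letters*, 97(5):177–180.

Lan, Y. (2023). Control of conservatism for robust optimization by adjustable regret. PHBS Working Paper 20230306.

Milnor, J. (1951). Games against nature. Technical report, RAND Corporation.

Sherali, H. D. and Adams, W. P. (1990). A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3(3):411–430.

Soyster, A. L. (1973). Convex programming with set-inclusive constraints and applications to inexact linear programming. *Operations Research*, 21(5):1154–1157.

Stoye, J. (2011). Axioms for minimax regret choice correspondences. *Journal of Economic Theory*, 146(6):2226–2251.

Valiant, L. G. and Vazirani, V. V. (1986). NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47:85–93.
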